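# Sharp Limits of Eigenvalue-Based Convergence Analysis of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Takezawa, Koloskova and Stich (2026) bounded the convergence rate of Decentralized SGD by a function of all eigenvalues of the mixing matrix, and proposed the spectrum as a guide to topology design. In this paper, we determine how accurate any such bound can be in the non-convex case. We construct two 3-regular graphs with identical eigenvalues on which, with homogeneous data, linear speedup begins after $\Theta(n^3)$ and $\Theta(n^{7/2})$ rounds. We then show that the largest possible ratio between two topologies with the same eigenvalues has order $n^{1/2}$ for bounded-degree graphs, $n^{2/3}$ for regular graphs, and $n$ for general mixing matrices. Finally, for every nonnegative spectrum and every level of heterogeneity, we find the fastest and the slowest mixing matrix up to constants. The slowest attains the transient iteration bound of Takezawa et al. That bound therefore cannot be improved using eigenvalues alone, although it can be polynomially loose for a given topology.

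## 1 Introduction

Decentralized SGD (Lian et al., 2017) trains a model on $n$ nodes that communicate only with their neighbors. After enough rounds, it converges as fast as minibatch SGD. The number of rounds that this takes is called the transient iteration, and it is a standard measure of the quality of a topology.

Classical analyses describe the topology by its spectral gap (Koloskova et al., 2020). Takezawa et al. (2026) replaced the gap in the noise term by an average over all eigenvalues, which lowers the bound on the transient iteration of the ring from $O(n^7)$ to $O(n^5)$. Their experiments change the eigenvalues of a mixing matrix while keeping its eigenvectors, and they conclude that the full spectrum governs the rate.

We study the opposite operation: we keep every eigenvalue and change the eigenvectors. Two matrices with the same eigenvalues are called *cospectral*. A bound computed from eigenvalues assigns them the same value, so any gap between their true rates limits every future bound of this kind.

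Our contributions are the following.

- We construct cospectral regular graphs with polynomially different transient iterations. One is built on the points of a projective plane and the other on its lines.
- We prove that these gaps are the largest possible, for bounded-degree graphs and for regular graphs. We also find the largest gap for general weights.
- For every nonnegative spectrum, we determine the smallest and largest transient iteration, with or without heterogeneity.

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_1$ is the $\ell_1$ norm. We put $J=\frac1n\mathbf 1\mathbf 1^\top$ and $x_\pm=\max\{\pm x,0\}$. Scalar functions act on vectors entrywise, and $\bar\phi$ is the mean of the entries of $\phi$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

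## 2 Problem Setup

The $n\ge2$ nodes minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$.

### 2.1 Assumptions

We use the non-convex setting of Takezawa et al. (2026).

**Assumption 1.** The matrix $W\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

**Assumption 2.** Each $f_i$ is $L$-smooth. All nodes start at a point $x^{(0)}$ with $f(x^{(0)})-\inf f\le F_0$.

**Assumption 3.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across nodes and rounds.

**Assumption 4.** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W$. We write
$$p=1-\max_{k\ge2}\lambda_k^2,\qquad \tau_k=\frac{\lambda_k^2}{1-\lambda_k^2},\qquad \omega_k=\frac{\lambda_k}{1-\lambda_k}\qquad(k\ge2).$$
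Note that $\tau_k\le1/p$ and $|\omega_k|\le2/p$.

A graph always carries the Metropolis weights, $W_{ij}=1/(1+\max\{\deg i,\deg j\})$ on each edge. For a $\Delta$-regular graph, this means $W=(I+\mathrm{Adj})/(\Delta+1)$.

### 2.2 Decentralized SGD

With a constant stepsize $\eta$, the update is
$$x_i^{(r+1)}=\sum_jW_{ij}\Big(x_j^{(r)}-\eta\nabla F_j(x_j^{(r)};\xi_j^{(r)})\Big).$$
Given $L,\sigma,\zeta,F_0,R$, let $\mathcal E(W,\eta)$ be the supremum of
$$\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2,\qquad \bar x^{(r)}=\frac1n\sum_ix_i^{(r)},$$
over all problems that satisfy Assumptions 2–4. Define
$$\kappa_+=\frac1n\sum_{k\ge2}\tau_k,\qquad \chi_+=\frac{1-p}{p^2}.$$

**Proposition 1 (Takezawa et al., 2026, Theorem 1).** *There is a stepsize, depending only on $W,L,\sigma,\zeta,F_0,R$, for which*
$$\mathcal E(W,\eta)\le C_0\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\Big((\sigma^2\kappa_++\zeta^2\chi_+)\frac{L^2F_0^2}{R^2}\Big)^{1/3}+\frac{LF_0}{Rp}\right),$$
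*where $C_0$ is an absolute constant.*

Fix any absolute constant $K\ge\max\{3C_0,11\}$. Its value affects only the constants in our results.

**Definition 1.** For $\gamma\ge0$, the *transient iteration* $T_\gamma(W)$ is the infimum of the numbers $T>0$ with the following property. For all $L,\sigma,F_0>0$, with $\zeta=\gamma\sigma$, and all $R\ge T\,LF_0/\sigma^2$, some stepsize satisfies
$$\mathcal E(W,\eta)\le K\sqrt{\frac{L\sigma^2F_0}{nR}}.$$

The homogeneous case is $\gamma=0$. Comparing the terms in Proposition 1 gives
$$T_\gamma(W)\le T_\gamma^+:=n^3(\kappa_++\gamma^2\chi_+)^2+\frac n{p^2}.\tag{1}$$
Table 1 of Takezawa et al. evaluates the bound $T_0^+$.

## 3 Related Work

**Spectral Analyses of Decentralized SGD:** The closest work is Takezawa et al. (2026). The effective number of neighbors of Vogels et al. (2022) is also a function of the eigenvalues. Versini et al. (2026) expand the stationary bias and variance in the stepsize. Neglia et al. (2020) and Le Bars et al. (2023) account for how a given data assignment aligns with the graph. That effect differs from ours, because $T_\gamma$ takes the worst case over assignments and our main examples have identical local losses.

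**Lower Bounds:** Koloskova et al. (2020), Pu et al. (2019) and Yuan et al. (2021) give lower bounds for strongly convex problems in terms of the spectral gap. Alghunaim et al. (2026) prove spectral lower bounds for gradient tracking on a particular family of matrices. We know of no earlier separation between the worst-case rates of cospectral topologies. Our Lemma 3 uses the kinked quadratic with which Glasgow et al. (2022) exposed the bias of Local SGD.

**Cospectral Constructions:** We obtain cospectrality by the method of Sunada (1985), applied to points and lines as in the isospectral drums of Buser et al. (1994). Our matrices with prescribed spectrum are those of Perfect and Mirsky (1965) and Soules (1983). What is new is the choice of the graphs and the proof that these constructions are extremal for Decentralized SGD.

## 4 Convergence of Decentralized SGD on Cospectral Topologies

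### 4.1 Main Theorems

**Theorem 1.** *Let $q\ge11$ be prime. In each case below, there are connected, simple, cospectral graphs $G_{\rm pt}$ and $G_{\rm ln}$ with the stated properties.*

**Cubic Case:** *Both are 3-regular with $n=4q^2(q^2+q+1)$ nodes, and*
$$T_0(G_{\rm pt})\asymp n^3,\qquad T_0(G_{\rm ln})\asymp T_0^+\asymp n^{7/2}.$$

**Growing-degree Case:** *Both are $(2q-1)$-regular with $n=2q(q^2+q+1)$ nodes, and*
$$T_0(G_{\rm pt})\asymp n^{7/3},\qquad T_0(G_{\rm ln})\asymp T_0^+\asymp n^3.$$

No larger gaps are possible.

**Theorem 2.** *Every $W$ satisfies $T_0^+\le Cn\,T_0(W)$. Every connected $\Delta$-regular graph satisfies*
$$T_0^+\le C\min\Big\{\sqrt{n\Delta},\frac n\Delta\Big\}\,T_0(W)\le Cn^{2/3}\,T_0(W).$$
*Every connected graph of maximum degree $\Delta$ satisfies $T_0^+\le C_\Delta\sqrt n\,T_0(W)$, where $C_\Delta$ depends only on $\Delta$.*

To describe what a given spectrum allows, define
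$$\kappa_-=\Big(\frac1n\sum_{k\ge2}\sqrt{\tau_k}\Big)^2,\qquad \chi_-=\frac1n\sum_{k\ge2}\omega_k^2,\qquad T_\gamma^-=n^3(\kappa_-+\gamma^2\chi_-)^2+\frac n{p^2}.$$

**Theorem 3.** *Every $W$ satisfies $cT_\gamma^-\le T_\gamma(W)\le T_\gamma^+$. Moreover, for every list $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, there are mixing matrices $W_-$ and $W_+$ with these eigenvalues such that, for all $\gamma\ge0$,*
$$T_\gamma(W_-)\asymp T_\gamma^-,\qquad T_\gamma(W_+)\asymp T_\gamma^+.$$

The separation also holds for fixed parameters and simple losses.

**Proposition 2.** *Take the cubic pair with $q$ sufficiently large. Let $L=\sigma=F_0=1$, $\zeta=0$ and $R\ge n^3$. Then*
$$\inf_\eta\mathcal E(G_{\rm pt},\eta)\le\frac C{\sqrt{nR}},\qquad \inf_\eta\mathcal E(G_{\rm ln},\eta)\ge\frac{c\,n^{1/12}}{R^{2/3}}.$$
*The lower bound uses only one-dimensional convex losses, with additive Gaussian noise or no noise.*

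### 4.2 Discussion

**Accuracy of Spectral Bounds:** If $W$ and $W'$ are cospectral, then $T_0(W')\le T_0^+$. Theorem 2 therefore bounds $T_0(W')/T_0(W)$, which gives Table 1. In each class, every valid bound that depends only on the eigenvalues overestimates some topology by the listed factor. The bound (1) never does worse.

*Table 1: Largest ratio of homogeneous transient iterations between cospectral topologies. The first two orders are attained along the sequences of $n$ in Theorem 1.*

| Class | Largest ratio | Attained by |
|---|---|---|
| Bounded-degree graphs | $\Theta(n^{1/2})$ | Cubic pair |
| Regular graphs | $\Theta(n^{2/3})$ | Growing-degree pair |
| All mixing matrices | $\Theta(n)$ | Last row of Table 2 |

**Heterogeneity Term:** Takezawa et al. suggest that the spectral gap is unavoidable in the coefficient of $\zeta^2$. The matrix $W_+$ confirms this for bounds that see only the spectrum. For $W_-$, however, the maximum over eigenvalues in $\chi_+$ becomes the average $\chi_-$, under the same worst-case Assumption 4. This can lower the transient iteration by a factor of order $n^2$.

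**Scope:** Our results concern the non-convex criterion of Proposition 1, with a constant stepsize chosen from the problem parameters. We make no claim about the function gap for general convex losses. The matrices $W_\pm$ are dense, so sparse examples come from Theorem 1.

## 5 Proof Sketch

We measure the topology separately at each node. Put
$$s_i^2=\sum_{k\ge1}\sum_j(W^k-J)_{ij}^2=\sum_{l\ge2}\tau_lu_l(i)^2,\qquad t_i=\sum_{k\ge1}\sum_j\big|(W^k-J)_{ij}\big|.$$
Thus $s_i$ is the standard deviation of node $i$ from the average under pure unit noise, and $t_i$ is a mixing time from node $i$. With $Z=\sum_{k\ge1}(W^k-J)=\sum_{l\ge2}\omega_lu_lu_l^\top$, define
$$\bar s=\frac1n\sum_is_i,\qquad t_{\rm rms}^2=\frac1n\sum_it_i^2,\qquad t_{\max}=\max_it_i,\qquad h=\max_{\|b\|\le\sqrt n}\frac{\|Zb\|_1}n.$$

**Key Lemma:** The following bounds reduce all three theorems to questions about graphs and matrices.

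**Lemma 1.** *Every $W$ satisfies*
$$c\Big(n^3(\bar s^2+\gamma^2h^2)^2+\frac n{p^2}\Big)\le T_\gamma(W)\le n^3(\bar s^2+\gamma^2t_{\rm rms}^2)^2+4n(1+t_{\max})^2.$$

**Proof Sketch:** The spectrum fixes $\frac1n\sum_is_i^2=\kappa_+$, but it does not fix $\bar s$. On rings and tori all $s_i$ are equal, so the difference is invisible. We need two cospectral graphs, one concentrating the variance on few nodes and the other spreading it over many.

Consider the translations of a projective plane of order $q$. On points, they have one orbit of size $q^2$ and $q+1$ fixed points. On lines, they have $q+1$ orbits of size $q$ and one fixed line. We use translations for almost all edges, and one further map to join the orbits.

In the point graph, only a $1/q$ fraction of the nodes is poorly connected. The line graph instead falls into $q+1$ equal, poorly connected pieces and one small piece. The incidence matrix of the plane makes the two graphs cospectral. Their values of $\bar s^2$ differ by a factor of order $q$, and their transient iterations by a factor of order $q^2$.

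## 6 Examples

Table 2 evaluates Theorem 3. For the ring and the square torus, we use the spectrum of the lazy matrix $(I+W)/2$. For these spectra, $\tau_k\asymp\omega_k\asymp(n/k)^2$ and $\tau_k\asymp\omega_k\asymp n/k$, respectively.

*Table 2: Orders of the smallest and largest transient iteration among matrices with a given spectrum.*

| Eigenvalues $\lambda_2,\dots,\lambda_n$ | $\gamma=0$ | $\gamma=1$ |
|---|---|---|
| Lazy ring | $n^5$ to $n^5$ | $n^9$ to $n^{11}$ |
| Lazy torus | $n^3$ to $n^3\log^2n$ | $n^5$ to $n^7$ |
| $\lfloor\sqrt n\rfloor$ equal to $1/2$, the rest $0$ | $n$ to $n^2$ | $n^2$ to $n^3$ |

The spectrum can even rank two topologies in the wrong order. In the last row, replace $1/2$ by $3/4$ and $0$ by $1/n$. We still have $T_0^-\asymp n$. Hence one matrix can be strictly worse than another in every nontrivial eigenvalue and have a transient iteration that is $\Theta(n)$ times smaller.

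## 7 Conclusion

The transient iteration bound of Takezawa et al. is the best eigenvalue-based bound at every nonnegative spectrum. It can nevertheless be polynomially loose, even on cubic graphs, and we found the exact order of this loss in the homogeneous case. Sharper analyses must use information beyond the eigenvalues. We leave open the largest cospectral gap for bounded-degree graphs with heterogeneous data.

## A Proof of Lemma 1

### A.1 Upper Bound

For a random sequence $z$, write $N(z)=\big(\frac1{R+1}\sum_{r=0}^R\mathbb E\|z^{(r)}\|^2\big)^{1/2}$. This is a norm, and delaying a sequence while padding it with zeros does not increase it. Put
$$a_i=N(x_i-\bar x),\qquad \zeta_i=N\big(\nabla f_i(\bar x)-\nabla f(\bar x)\big).$$
These numbers are finite, and $\frac1n\sum_i\zeta_i^2\le\zeta^2$.

The rows of $W^k-J$ sum to zero. Unrolling the update therefore gives
$$x_i^{(r)}-\bar x^{(r)}=-\eta\sum_{k=1}^r\sum_j(W^k-J)_{ij}\Big(\nabla F_j(x_j^{(r-k)};\xi_j^{(r-k)})-\nabla f(\bar x^{(r-k)})\Big).$$
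Split each bracket into the gradient noise, $\nabla f_j(x_j)-\nabla f_j(\bar x)$, and $\nabla f_j(\bar x)-\nabla f(\bar x)$. The noise terms are orthogonal in $L^2$, so
$$a_i\le\eta\sigma s_i+\eta\sum_j\sum_{k\ge1}\big|(W^k-J)_{ij}\big|\,(La_j+\zeta_j).$$
Average over $i$, using symmetry of $W$ and Cauchy–Schwarz:
$$\bar a\le\eta\sigma\bar s+\eta Lt_{\max}\bar a+\eta\zeta t_{\rm rms}.$$
Assume that $\eta L\le1/(2+2t_{\max})$. Then $\bar a\le2\eta(\sigma\bar s+\zeta t_{\rm rms})$.

Let $g^{(r)}=\frac1n\sum_i\nabla f_i(x_i^{(r)})$. Smoothness and $\eta L\le1$ give
$$\mathbb Ef(\bar x^{(r+1)})\le\mathbb Ef(\bar x^{(r)})-\frac\eta2\mathbb E\|\nabla f(\bar x^{(r)})\|^2+\frac\eta2\mathbb E\|\nabla f(\bar x^{(r)})-g^{(r)}\|^2+\frac{L\eta^2\sigma^2}{2n}.$$
The triangle inequality gives $N(\nabla f(\bar x)-g)\le L\bar a$. Summing over $r$, we obtain
$$\mathcal E(W,\eta)\le\frac{2F_0}{\eta R}+\frac{L\eta\sigma^2}n+8L^2\eta^2(\sigma^2\bar s^2+\zeta^2t_{\rm rms}^2).\tag{2}$$

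Let $T$ be the upper bound claimed in Lemma 1, and let $R\ge TLF_0/\sigma^2$. Choose $\eta=\sqrt{nF_0/(L\sigma^2R)}$. Then $\eta L\le\sqrt{n/T}$, so the stepsize condition holds and the last term of (2) is at most $8L\eta\sigma^2/n$. Hence $\mathcal E\le11\sqrt{L\sigma^2F_0/(nR)}$, as required.

### A.2 Hard Problems

All problems in this section are one-dimensional.

**Lemma 2.** $\mathcal E(W,\eta)\ge\min\{LF_0/2,\ F_0/(4\eta R)\}$.

*Proof.* Take $f_i(x)=\mu x^2/2$ with $\mu=\min\{L,1/(2\eta R)\}$, no noise, and $f(x^{(0)})=F_0$. For $r\le R$, the squared gradient is $2\mu F_0(1-\eta\mu)^{2r}\ge\mu F_0/2$. ∎

**Lemma 3.** *If $0<\beta\le\min\{\eta L,p/2\}$ and $R\ge C/\beta$, then*
$$\mathcal E(W,\eta)\ge c\beta^2(\sigma^2\bar s^2+\zeta^2h^2).$$

*Proof.* Put $\mu=\beta/\eta\le L$ and $g(x)=\mu(3x+|x|)/4$. The slopes of $g$ are $\mu/2$ and $\mu$. We give one problem for each term. Both have $f'=g$ and start at the minimizer $0$.

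**Noise Term:** Let the stochastic gradient of node $j$ in round $r$ be $g(x)-\sigma z_j^{(r)}$, where the $z_j^{(r)}$ are independent standard normal variables.

Fix $i$ and $r\ge k_0:=\lceil1/p\rceil$. Let $w$ be the array whose entry in position $(j,r-k)$ is
$$\eta\sigma(1-\beta)^{k-1}(W^k)_{ij},\qquad 1\le k\le r.$$
The map $x\mapsto x-\eta g(x)$ has slope at least $1-\beta>0$, and $W$ is nonnegative. By induction on the rounds, adding a nonnegative array $a$ to $z$ raises $x_i^{(r)}$ by at least $\langle w,a\rangle$.

Let $V=\langle z,w\rangle/\|w\|$, a standard normal variable. Reflecting $z$ in the hyperplane $w^\perp$ preserves its law and changes $x_i^{(r)}$ by at least $2\|w\||V|$. Therefore $\mathbb E|x_i^{(r)}|\ge\sqrt{2/\pi}\,\|w\|$.

For $k\le k_0$ we have $(1-\beta)^{k-1}\ge1/2$. For $l\ge2$ we have $\lambda_l^{2k_0}\le1/2$. Thus
$$\|w\|^2\ge\frac{\eta^2\sigma^2}4\sum_{l\ge2}u_l(i)^2\sum_{k=1}^{k_0}\lambda_l^{2k}\ge\frac{\eta^2\sigma^2s_i^2}8,$$
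and so $\mathbb E|x_i^{(r)}|\ge\eta\sigma s_i/4$.

The average satisfies
$$\mathbb E\bar x^{(r+1)}=\Big(1-\frac{3\beta}4\Big)\mathbb E\bar x^{(r)}-\frac\beta{4n}\sum_i\mathbb E|x_i^{(r)}|.$$
Hence $\mathbb E\bar x^{(r)}\le0$ for all $r$. Since $k_0\le1/\beta$, we also have $\mathbb E\bar x^{(r)}\le-\eta\sigma\bar s/24$ for $r\ge C/\beta$. As $|g(x)|\ge\mu|x|/2$, these rounds satisfy $\mathbb Eg(\bar x^{(r)})^2\ge(\beta\sigma\bar s/48)^2$.

**Heterogeneity Term:** Let $b$ attain the maximum in the definition of $h$. Since $Z\mathbf 1=0$, we may assume that $\bar b=0$. Put
$$x^*=m\mathbf 1-\frac{\eta\zeta}2Zb,$$
choosing the scalar $m$ so that $\sum_ig(x_i^*)=0$. Use exact gradients $f_i'=g+e_i$, where $e=\frac\zeta2b-g(x^*)$. Then $\bar e=0$. Since $g(x^*)\perp\mathbf 1$,
$$\|g(x^*)\|\le\|g(x^*)-g(m)\mathbf 1\|\le\frac{\beta\zeta}2\|Zb\|\le\frac\zeta2\sqrt n.$$
Thus $\|e\|\le\zeta\sqrt n$, and Assumption 4 holds.

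The identity $WZb+Wb=Zb$ shows that $x^*$ is a fixed point of the algorithm. The choice of $m$ gives $\frac1n\|x^*\|_1=3|m|$. Consequently,
$$\frac{\eta\zeta h}2=\frac1n\|x^*-m\mathbf 1\|_1\le4|m|.$$
The update contracts $\ell_1$ distances by the factor $1-\beta/2$, so $|\bar x^{(r)}-m|\le3|m|(1-\beta/2)^r$. For $r\ge C/\beta$, we conclude that $|g(\bar x^{(r)})|\ge\mu|m|/4\ge\beta\zeta h/32$.

Averaging over the rounds and taking the worse of the two problems proves the lemma. ∎

The next lemma excludes large stepsizes. Its proof uses a discrete Fučík eigenvector, found variationally as in de Figueiredo and Gossez (1994).

**Lemma 4.** *Fix $W$ and $T>0$, and let $L=\sigma=1$ and $F_0=R/T$. Then $\inf_{\eta\ge16p}\mathcal E(W,\eta)\to\infty$ as $R\to\infty$, even when $\zeta=0$.*

*Proof.* If $\eta\ge2$, the noiseless loss $x^2/2$ gives $\mathcal E\ge2F_0$. We may therefore assume that $16p\le\eta<2$, and hence $p<1/8$.

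**A Nonlinear Eigenvector:** Let $\widetilde W=\begin{pmatrix}0&W\\W&0\end{pmatrix}$. Its eigenvalue $1$ is simple, and its next eigenvalue is $\sqrt{1-p}$. For $y\in\mathbb R^{2n}$, define
$$\Psi(y)=\min_{a\in\mathbb R}\sum_j\psi(y_j-a),\qquad \psi(t)=t_+^2+2t_-^2.$$
The function $\Psi$ is convex and lies between $\|y-\bar y\mathbf 1\|^2$ and twice that quantity. By homogeneity, shift invariance and compactness, the ratio $y^\top(I-\widetilde W)y/\Psi(y)$ attains a minimum $\alpha$ over nonconstant $y$. Moreover,
$$0<\alpha\le1-\sqrt{1-p}\le p.$$

Shift a minimizer $y$ so that the optimal $a$ is $0$, and scale it so that $\max_j|y_j|=1$. The differentiable function $\sum_j\psi(y_j)$ touches the convex function $\Psi$ from above at $y$. Hence $\Psi$ is differentiable there, with the same gradient. The first-order condition is $(I-\widetilde W)y=\alpha(y_+-2y_-)$. Writing $y=(y^0,y^1)$, this becomes
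$$Wy^0=\varphi(y^1),\qquad Wy^1=\varphi(y^0),\qquad \varphi(t)=(1-\alpha)t_+-(1-2\alpha)t_-.\tag{3}$$
Summing the first-order condition gives $\sum_j(y_j)_+=2\sum_j(y_j)_-$. Therefore $m:=\max\{\bar y^0,\bar y^1\}>0$. Both $\alpha$ and $m$ depend only on $W$.

**The Loss:** Put $B=\sqrt{F_0}$ and $\rho=(B/p)^{1/R}$. For large $R$ we have $1\le\rho\le1+p$. Define $\mu_\pm$ by
$$1+\eta\mu_+=\frac\rho{1-\alpha},\qquad 1+\eta\mu_-=\frac\rho{1-2\alpha}.$$
Then $\alpha/2\le\mu_+\le\mu_-\le4p/\eta\le1$. Give every node the loss $f$ with
$$f'(x)=\begin{cases}-\mu_+\min\{x,(2B-x)_+\},&x\ge0,\\ \phantom{-}\mu_-\min\{|x|,(2B-|x|)_+\},&x<0.\end{cases}$$
It is 1-smooth, and $\sup f-\inf f\le B^2=F_0$. On $[-B,B]$, a gradient step is the map $\rho\varphi^{-1}$.

Suppose that the first local step produces the vector $py^0$ and that no later noise occurs. Then (3) gives
$$x^{(r)}=p\rho^{r-1}Wy^{(r-1)\bmod2},\qquad1\le r\le R,\tag{4}$$
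and all these entries lie in $[-B,B]$.

**The Noise:** Choose $x^{(0)}\in(0,p)$ different from all entries in (4). Define $z_i$ by
$$x^{(0)}-\eta\big(f'(x^{(0)})+z_i\big)=py_i^0.$$
Then $|z_i|\le3p/\eta\le1$. Let $\theta:\mathbb R\to[0,1]$ be a smooth function that equals $1$ at $x^{(0)}$ and $0$ at all entries in (4). Use the stochastic gradient $f'(x)+\xi\theta(x)$, where $\xi$ is uniform on the list $\pm z_1,\dots,\pm z_n$. Assumption 3 holds, and (4) occurs with probability at least $(2n)^{-n}$.

On that event, every second round with $r-1\ge R/2$ has $|f'(\bar x^{(r)})|\ge\frac\alpha2m\sqrt{pB}$. Hence $\mathcal E\ge c(2n)^{-n}\alpha^2m^2pB$. This bound does not depend on $\eta$ and tends to infinity with $R$. ∎

### A.3 Lower Bound

Fix $T>T_\gamma(W)$. Take $L=\sigma=1$, $\zeta=\gamma$ and $F_0=R/T$. For every $R$, some stepsize $\eta$ achieves $\mathcal E\le K/\sqrt{nT}$. For large $R$, Lemmas 2 and 4 force
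$$\frac1{4K}\sqrt{\frac nT}\le\eta\le16p.$$
This gives $T\ge cn/p^2$. For large $R$, Lemma 3 also applies with $\beta=\eta/32$, and yields
$$\frac K{\sqrt{nT}}\ge c\,\frac nT(\bar s^2+\gamma^2h^2).$$
Thus $T\ge cn^3(\bar s^2+\gamma^2h^2)^2$, which completes the proof of Lemma 1. ∎

## B Proof of Theorem 1 and Proposition 2

### B.1 Construction

The projective plane over $\mathbb F_q$ has $q^2+q+1$ points $[x:y:z]$ and equally many lines. Points with $z\ne0$ are *affine*, and the others form the *line at infinity*. We use the translations and the coordinate shift,
$$A_{u,v}[x:y:z]=[x+uz:y+vz:z],\qquad S[x:y:z]=[y:z:x].$$
These maps permute the points and permute the lines.

Take a simple *base graph* whose edges are oriented and labeled by such maps. The nodes of $G_{\rm pt}$ are the pairs $(v,P)$, where $v$ is a base vertex and $P$ is a point. A base edge $v\to v'$ with label $g$ gives the undirected edges $(v,P)\sim(v',gP)$. Define $G_{\rm ln}$ in the same way with lines. Both graphs are simple and have the degree of the base.

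Let $M$ be the line–point incidence matrix. It is invertible, because $MM^\top=qI+\mathbf 1\mathbf 1^\top$. Each label $g$ preserves incidence, so its permutation matrices satisfy $M\pi_{\rm pt}(g)=\pi_{\rm ln}(g)M$. Hence $I\otimes M$ conjugates one adjacency matrix into the other, and the graphs are cospectral.

In the following bases, every label not mentioned is the identity $A_{0,0}$.

**Cubic Case:** For $t=1,\dots,q^2$, take vertices $a_t,b_t,c_t,d_t$ and all edges among them except $a_td_t$. Add the edges $d_ta_{t+1}$ cyclically. Label $b_t\to c_t$ by $A_{1,0}$, label $c_t\to d_t$ by $A_{0,1}$, and label $d_{q^2}\to a_1$ by $S$. Put $\nu=1$.

**Growing-degree Case:** Take the complete graph on $\{a_x,b_x:x\in\mathbb F_q\}$. Label $a_x\to b_y$ by $A_{xy,\,x^2y}$, and label $a_0\to a_1$ by $S$. Put $\nu=1/q$.

### B.2 Useful Lemmas

In both cases, $\lambda_n\ge-3/4$. In the cubic case, this follows from $W_{ii}=1/4$. In the other case, let $W_0$ be the matrix obtained by replacing the label $S$ with the identity. Then $W_0$ is the mean of an averaging projection and a symmetric stochastic matrix, and $\|W-W_0\|\le1/q$. Thus $\lambda_n\ge-1/2-1/q$.

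Write
$$\mathcal D(\phi)=\phi^\top(I-W)\phi=\sum_{i<j}W_{ij}(\phi_i-\phi_j)^2.$$
For a connected graph with $\lambda_n\ge-3/4$, expanding $\phi$ in eigenvectors gives
$$s_i^2\asymp\sum_{l\ge2}\frac{\lambda_l^2u_l(i)^2}{1-\lambda_l}=\max_{\mathcal D(\phi)\le1}\big((W\phi)_i-\bar\phi\big)^2.\tag{5}$$

Call the nodes of $G_{\rm pt}$ over affine points its *core*. At most a $1/q$ fraction of the nodes lies outside the core.

**Lemma 5.** *The graph $G_{\rm pt}$ is connected. It has $s_i^2\le C\nu$ on the core and $s_i^2\le Cq^2\nu$ elsewhere. From any node, the random walk with transition matrix $W$ reaches the core in expected time at most $Cn\nu$.*

*Proof.* Translations fix each point at infinity. The nodes over such a point therefore form a copy of the base with the $S$-edge removed, which is connected. The map $S$ sends every point at infinity to an affine point, except that $S[0:1:0]=[1:0:0]$. Thus each component outside the core consists of at most two such copies, has $O(q^2)$ edges, and is attached to the core. Its nodes are within distance $O(q^2)$ of the core in the cubic case, and $O(1)$ in the other case.

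In a connected multigraph with $m$ edges, simple random walk goes from $i$ to $j$ in expected time at most $2m\operatorname{dist}(i,j)$ (Chandra et al., 1996). Apply this to one component, with the core contracted to a single vertex. The holding probability of $W$ costs a factor of at most $4/3$. The hitting times are $O(q^4)$ and $O(q^2)$, respectively, and both are $O(n\nu)$.

Now let $\mathcal D(\phi)\le1$. The estimates below also show that the core is connected.

**Cubic Case:** For each $t$ and $P$, the four nodes over $a_t,b_t,c_t,d_t$ are connected by identity edges. Identify the core nodes $(a_t,[x:y:1])$ with a $q\times q\times q^2$ grid. Neighbors in this grid are joined in $G_{\rm pt}$ by paths of bounded length, and each edge is used by boundedly many of these paths. Hence the squared differences of $\phi$ over all grid edges sum to at most $C$.

The Laplacian of the $q\times q\times q$ grid has an orthonormal cosine eigenbasis indexed by $k\in\{0,\dots,q-1\}^3$. Its entries have square at most $8/q^3$, and its eigenvalues are at least $4\|k\|^2/q^2$. By Cauchy–Schwarz, the squared deviation of $\phi$ from its mean on any such subgrid is at most
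$$\frac Cq\sum_{k\ne0}\|k\|^{-2}\le C.$$
In particular, $\phi$ varies by at most $C$ within each $q\times q$ layer.

The means of two layers differ by at most $q^{-2}$ times a sum of at most $q^4$ absolute edge differences. By Cauchy–Schwarz, this is also at most $C$. So $\phi$ varies by at most $C$ on the whole core.

Along a path of length $O(q^2)$, $\phi$ changes by at most $Cq$. Thus it varies by at most $Cq$ on the whole graph. Only a $1/q$ fraction of the nodes lies outside the core, so $\bar\phi$ is within $C$ of every core value. Since $|(W\phi)_i-\phi_i|\le C$, the claim follows from (5).

**Growing-degree Case:** On the core, the Fourier transform over $\mathbb F_q^2$ splits $W_0$ into the blocks
$$\frac1{2q}\begin{pmatrix}\mathbf 1\mathbf 1^\top&Q\\Q^*&\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad Q_{xy}=e^{2\pi\mathrm i(k_1x+k_2x^2)y/q},\qquad k\in\mathbb F_q^2.$$
For $k=0$, the block has one eigenvalue $1$ and all others $0$. For $k\ne0$, the polynomial $k_1x+k_2x^2$ takes each value at most twice. Each row of $QQ^*$ then has at most two nonzero entries, each equal to $q$, so $\|Q\|\le\sqrt{2q}$. The second eigenvalue of $W_0$ on the core is therefore at most $\frac12+\frac1{\sqrt{2q}}$.

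Let $m$ be the mean of $\phi$ on the core. The core edges of $W_0$ over $a_0a_1$ form a matching with weights $1/(2q)$, and all its other core edges are present in $W$. Therefore
$$1\ge\mathcal D(\phi)\ge\Big(\frac12-\frac1{\sqrt{2q}}-\frac1q\Big)\sum_{j\in\rm core}(\phi_j-m)^2\ge\frac16\sum_{j\in\rm core}(\phi_j-m)^2.$$

Across any edge, $\phi$ changes by at most $\sqrt{2q}$. Thus $|\phi_j-m|\le C\sqrt q$ at every node, and $|\bar\phi-m|\le C/\sqrt q$. A core node $i$ averages over $2q$ nodes, at most one of which is outside the core. Cauchy–Schwarz gives $|(W\phi)_i-m|\le C/\sqrt q$. The claim again follows from (5). ∎

By cospectrality, the eigenvalue $1$ of $G_{\rm ln}$ is simple, so this graph is connected too.

**Lemma 6.** *In $G_{\rm ln}$, a constant fraction of the nodes has $s_i^2\ge cq\nu$.*

*Proof.* The lines other than the line at infinity form $q+1$ parallel classes of $q$ lines each. Translations preserve each class. Fix one class, and let $\phi$ vanish on all nodes outside it.

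In the cubic case, put $\phi=\min\{t-1,q^2-t\}$ on the nodes of the class over $a_t,b_t,c_t,d_t$. This function vanishes at both ends of every $S$-edge. It changes across at most $q^3$ edges, each time by $1$. Thus $\mathcal D(\phi)\le q^3/4$, and also $\bar\phi\le q/2$. At least a third of the nodes of the class have $\phi_i\ge q^2/4$. These nodes satisfy $(W\phi)_i-\bar\phi\ge q^2/8$, so (5) gives $s_i^2\ge cq$.

In the growing-degree case, put $\phi=1$ on the class. Only $S$-edges leave the class, and at most $2q$ of them do so. Hence $\mathcal D(\phi)\le1$. Every node of the class has
$$(W\phi)_i-\bar\phi\ge1-\frac1{2q}-\frac1q,$$
so (5) gives $s_i^2\ge c$.

Applying the argument to each class proves the lemma. ∎

### B.3 Proof of Theorem 1

Lemma 5 gives $\bar s^2\le C\nu$ on $G_{\rm pt}$. It also gives $\kappa_+=\frac1n\sum_is_i^2\le Cq\nu$, a value shared by both graphs.

We next bound the mixing time of $G_{\rm pt}$. Let $\delta_i(k)=\sum_j|(W^k-J)_{ij}|$. The terms $\sum_j(W^k-J)_{ij}^2$ are nonincreasing in $k$ and sum to $s_i^2$. Thus $\delta_i(k)^2\le ns_i^2/k$.

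Apply this bound from the node at which the walk first enters the core. Markov's inequality and the strong Markov property give, for every $i$,
$$\delta_i(2k)\le\frac{Cn\nu}k+C\sqrt{\frac{n\nu}k}.$$
So $\max_i\delta_i(k_1)\le1/2$ for some $k_1\le Cn\nu$.

The quantity $\max_i\delta_i(k)$ is the $\ell_\infty$ operator norm of $(W-J)^k$. It is submultiplicative, at most $2$, and at least $(1-p)^{k/2}$. Hence
$$t_{\max}\le Cn\nu,\qquad 1/p\le Cn\nu.\tag{6}$$

Lemma 1 now gives $T_0(G_{\rm pt})\le Cn^3\nu^2$. It also gives the reverse inequality, because $s_i^2\ge\frac1{\Delta+1}-\frac1n\ge c\nu$.

For the line graph, Lemmas 1 and 6, together with (1) and (6), give
$$cn^3q^2\nu^2\le T_0(G_{\rm ln})\le T_0^+\le Cn^3q^2\nu^2.$$
Substitute $n\asymp q^4$ and $\nu=1$ in the cubic case, and $n\asymp q^3$ and $\nu=1/q$ in the other. ∎

### B.4 Proof of Proposition 2

On $G_{\rm pt}$, use (2) with $\eta=c\sqrt{n/R}\le c/n$. This stepsize is admissible by (6), and $\bar s\le C$.

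On $G_{\rm ln}$, put $\beta=c(qR)^{-1/3}$. By (6), a small enough constant ensures that $\beta\le p/2$. For large $q$, we also have $R\ge C/\beta$. If $\eta\le\beta$, Lemma 2 gives $\mathcal E\ge c/(\beta R)$. If $\eta\ge\beta$, Lemmas 3 and 6 give $\mathcal E\ge c\beta^2q$. Both bounds have order $q^{1/3}R^{-2/3}\asymp n^{1/12}R^{-2/3}$. ∎

## C Proof of Theorem 2

Put $X=n^3\bar s^4$ and $Y=n/p^2$. Lemma 1 gives $T_0(W)\ge c(X+Y)$, while $T_0^+=n^3\kappa_+^2+Y$. Since $\kappa_+\le\bar s\max_is_i$,
$$n^3\kappa_+^2\le n^3\bar s^2\max_is_i^2.\tag{7}$$

**General Case:** We have $s_i^2\le1/p$. So (7) is at most $n\sqrt{XY}\le n(X+Y)$.

**Regular Case:** Put $D=\Delta+1$. We have $\sum_j(W^k-J)_{ij}^2\le(1-p)^{k-1}/D$, and hence $s_i^2\le1/(Dp)$. Thus (7) is at most $\frac nD\sqrt{XY}$.

For the other bound, we claim that
$$s_i^2\le C/\sqrt p.\tag{8}$$
Estimates of this kind are known for random walks (Oliveira and Peres, 2019), and we include a proof. If $Dp\ge1$, the previous bound suffices. Assume therefore that $Dp<1$.

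Since $W_{jj}=1/D$, every negative eigenvalue satisfies $1-\lambda_l^2\ge2/D$. Also $\sum_l\lambda_l^2u_l(i)^2=1/D$. Thus the negative eigenvalues contribute at most $1/2$ to $s_i^2$. The others contribute at most
$$\sum_{l\ge2}\frac{u_l(i)^2}{1-\lambda_l}=\max\{\phi_i^2:\bar\phi=0,\ \mathcal D(\phi)\le1\}.$$

Take such a $\phi$ with $\phi_i>0$, and put $\psi=\phi_+$. Then $\|\psi\|^2\le2/p$, and the squared differences of $\psi$ over all edges sum to at most $D$. Let $\Gamma$ be a shortest path from $i$ to a node where $\psi=0$. Each node belongs to the closed neighborhoods of at most three nodes of $\Gamma$. Average the inequality $\psi_j^2\le2\psi_k^2+2(\psi_j-\psi_k)^2$ over $k$ in the closed neighborhood of $j$, and sum over $j\in\Gamma$:
$$\sum_{j\in\Gamma}\psi_j^2\le\frac2D\Big(\frac6p+2D\Big)\le\frac{16}{Dp}.$$
Telescoping along $\Gamma$ and applying Cauchy–Schwarz,
$$\phi_i^2=\sum_{(j,k)\in\Gamma}(\psi_j-\psi_k)(\psi_j+\psi_k)\le\sqrt D\cdot2\sqrt{\frac{16}{Dp}}=\frac8{\sqrt p}.$$
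This proves (8).

If $D\le n/2$, then $s_i^2\ge\frac1D-\frac1n\ge\frac1{2D}$ for all $i$. By (7) and (8),
$$n^3\kappa_+^2\le C\sqrt D\,n^3\bar s^3p^{-1/2}=C\sqrt{nD}\,X^{3/4}Y^{1/4}\le C\sqrt{nD}\,(X+Y).$$
If $D>n/2$, the general case already gives the factor $C\sqrt{nD}$. Finally, $\min\{\sqrt{n\Delta},n/\Delta\}\le n^{2/3}$.

**Bounded-degree Case:** With $D=\Delta+1$, all diagonal and edge weights are at least $1/D$. The negative eigenvalues contribute at most $D/2$ to $s_i^2$. The same path argument, now using $\sum_{j\in\Gamma}\psi_j^2\le2/p$, gives $s_i^2\le C_\Delta/\sqrt p$. We still have $s_i^2\ge\frac1D-\frac1n$, so the last step applies unchanged. ∎

## D Proof of Theorem 3

**Bounds for Every Matrix:** The upper bound is (1). For the lower bound, $\sum_{k\ge2}u_k(i)^2\le1$ and Cauchy–Schwarz give $s_i\ge\sum_{k\ge2}\sqrt{\tau_k}\,u_k(i)^2$. Averaging over $i$ yields $\bar s^2\ge\kappa_-$. By duality, followed by averaging over uniformly random signs,
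$$h^2=\max_{\epsilon\in\{\pm1\}^n}\frac{\|Z\epsilon\|^2}n\ge\frac{\operatorname{Tr}Z^2}n=\chi_-.$$
Lemma 1 gives $T_\gamma(W)\ge cT_\gamma^-$.

**Matrices with a Prescribed Spectrum:** Take partitions $\mathcal P_1,\dots,\mathcal P_n$ of the nodes, where $\mathcal P_1$ has one block and $\mathcal P_k$ arises by splitting one block of $\mathcal P_{k-1}$ in two. Let $\Pi_k$ average within the blocks of $\mathcal P_k$. With $\lambda_{n+1}=0$, set
$$W=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\Pi_k.$$
This is a convex combination of symmetric doubly stochastic matrices.

Suppose that step $k$ creates blocks of sizes $a$ and $b$. Then $\Pi_k-\Pi_{k-1}=u_ku_k^\top$, where $u_k$ takes the values
$$\sqrt{\frac b{a(a+b)}}\qquad\text{and}\qquad-\sqrt{\frac a{b(a+b)}}$$
on these blocks and vanishes elsewhere. We have $Wu_k=\lambda_ku_k$ and $\|u_k\|_1^2=4ab/(a+b)$.

**The Matrix $W_+$:** Always split a largest block as evenly as possible. For $k\ge2$, let $m$ be the largest block size in $\mathcal P_k$. Every block came from splitting a block of size at least $m$, so it has size at least $m/3$. Thus $m\le3n/k$. Also $m\le\lceil n/2\rceil\le2n/3$. It follows that
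$$\frac nm-1\ge\max\Big\{\frac12,\frac k3-1\Big\}\ge\frac{k-1}8.$$
Summation by parts, with $\tau_{n+1}=0$, gives
$$s_i^2=\sum_{k\ge2}(\tau_k-\tau_{k+1})\Big((\Pi_k)_{ii}-\frac1n\Big)\ge\sum_{k\ge2}(\tau_k-\tau_{k+1})\frac{k-1}{8n}=\frac{\kappa_+}8.$$
Testing the definition of $h$ with the vector $\sqrt n\,u_2$ gives
$$h^2\ge\frac{\omega_2^2\|u_2\|_1^2}n\ge\frac89\,\omega_2^2\ge\frac89\,\chi_+.$$
By Lemma 1, $T_\gamma(W_+)\ge cT_\gamma^+$.

**The Matrix $W_-$:** At step $k$, put $m=n-k+1$ and split $\{1,\dots,m+1\}$ into $\{1,\dots,m\}$ and $\{m+1\}$. Then $\|u_k\|_1\le2$. Since $s_i\le\sum_{k\ge2}\sqrt{\tau_k}\,|u_k(i)|$, we obtain $\bar s^2\le4\kappa_-$.

The entries of $u_k$ have absolute value at most $1/m$ on $\{1,\dots,m\}$ and at most $1$ at $m+1$. Write $w_m=\omega_{n-m+1}$ for $1\le m<n$, and $w_0=0$. The eigenvalues are nonnegative, so
$$t_j\le2\sum_{k\ge2}\omega_k|u_k(j)|\le2\Big(w_{j-1}+\sum_{m=j}^{n-1}\frac{w_m}m\Big).$$
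The dual form of Hardy's inequality states that $\sum_j\big(\sum_{m\ge j}w_m/m\big)^2\le4\sum_mw_m^2$. Hence $t_{\rm rms}^2\le36\chi_-$.

Finally,
$$W^r-J=\sum_{k\ge2}(\lambda_k^r-\lambda_{k+1}^r)(\Pi_k-J),$$
so each row of $W^r-J$ has $\ell_1$ norm at most $2\lambda_2^r$. Thus $t_{\max}\le2\omega_2\le4/p$. The upper bound of Lemma 1 gives $T_\gamma(W_-)\le CT_\gamma^-$. ∎
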